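# The Cost of Almost Time Oblivious Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampler whose running time depends on its output is exposed to timing attacks. Ben Dov, David, Naor and Tzalik proved that the number of fair coin flips can be independent of the output exactly when the distribution is rational and has finite support. We strengthen this characterization in two directions, measuring time by the expected number of random symbols read.

(1) We allow leakage $\varepsilon$. Fix a distribution of finite support whose probabilities span a space of dimension $r$ over $\mathbb Q$. Along a sequence $\varepsilon\to0$, every sampler needs $(1-1/r)\log(1/\varepsilon)-O(1)$ flips. Along another sequence, exact samplers match this bound up to an additive constant. We determine when the rate $1-1/r$ holds as a limit, which includes all algebraic probabilities. We also obtain a sharp threshold: a distribution whose cost falls below $\frac12\log(1/\varepsilon)$ by a margin tending to infinity must be rational with finite support.

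(2) We extend the characterization to any known die, with an explicit criterion for algebraic dice. For a fixed finitely supported distribution that fails the characterization, $o(\log(1/\varepsilon))$ rolls suffice if and only if some face has transcendental probability. For almost every $m$-sided die, $O(\log^{1/m}(1/\varepsilon))$ rolls suffice, and this cannot be improved to $o(\log^{1/m}(1/\varepsilon))$.

**Keywords and phrases** Timing attacks, exact sampling, Diophantine approximation

## 1 Introduction

Many protocols draw a random value that has to stay secret, such as the noise in a differentially private mechanism. The analysis assumes that the value has the prescribed distribution and that nothing else about it is visible. An observer with a clock may, however, learn how long the draw took.

Ben Dov, David, Naor and Tzalik [3] call a sampler *time oblivious* if its output is independent of the number of fair coins it flips. Their main theorem on sampling [3, Theorem 2.3] states that a distribution has such a sampler if and only if its support is finite and its probabilities are rational.

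The theorem concerns perfect independence and a perfectly fair coin. It does not say whether an irrational distribution can be sampled cheaply with negligible leakage, or what changes when the source is biased. We address both questions.

### 1.1 A Short History of the Problem

Timing attacks became a central concern in cryptography after the work of Kocher [11]. The tree model of sampling is due to Knuth and Yao [10], and independence of output and time appears in Fill's interruptible sampler [8]. Awan and Rao [1] study what the running time of rejection sampling leaks. Ratliff and Vadhan [15] improve the transformation of private mechanisms given in [3]. That is a separate result of [3], which we do not treat.

For biased sources, Feldman et al. [7] simulate dice in bounded time with specially chosen coins. Mossel and Peres [13] characterize the functions of an unknown bias that can be simulated by reading blocks of flips.

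### 1.2 Known Ways Around the Characterization

One option is to round the probabilities. For a distribution with smallest probability $d_{\min}$, this gives relative error $\varepsilon$ with $\log(1/d_{\min})+\log(1/\varepsilon)+O(1)$ flips in the worst case [3, Claim 2.20], but the output is no longer exact. Saad et al. [17] find optimal approximations at a given precision. A second, folklore, option is to pad an exact sampler to a deadline that it rarely misses; see [4] for the discrete Gaussian. Neither option comes with a lower bound for all almost oblivious samplers.

Choosing an unusually good common denominator is also a known idea. Reznik [16] uses it to shorten the registers in source coding, by a factor of two for binary sources. Draper and Saad [6] study a different trade-off for samplers, between space and entropy.

### 1.3 Our Contributions and Technical Overview

We use two costs, defined in Section 2.1.

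- $L(\mathcal D,\varepsilon)$ is the least expected number of flips under a weak requirement: the sampler may be inexact, and its statistical leakage is at most $\varepsilon$.
- $U(\mathcal D,\varepsilon)$ is the same under a strong requirement: the sampler is exact, and no running time changes any output probability by more than a factor $e^{\varepsilon}$.

We have $L\le U$. We prove lower bounds on $L$ and upper bounds on $U$, so the finite-support results hold for both notions. The *rank* of a finitely supported distribution is the dimension of the $\mathbb Q$-span of its probabilities. Rank one means rational.

▶ **Theorem 2.4.** *Let $\mathcal D$ have finite support and rank $r$. There is a constant $C=C(\mathcal D)$ such that, with fair coins:*

1. *$L(\mathcal D,\varepsilon)\ge(1-\frac1r)\log\frac1\varepsilon-C$ along a sequence $\varepsilon\to0$.*
2. *$U(\mathcal D,\varepsilon)\le(1-\frac1r)\log\frac1\varepsilon+C$ along a sequence $\varepsilon\to0$.*

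Theorem 2.9 gives the upper limit of the cost divided by $\log(1/\varepsilon)$ for every irrational $\mathcal D$ of finite support, and says exactly when this ratio converges. It converges to $1-1/r$ for algebraic probabilities, for probabilities proportional to exponentials of rationals, and for almost all distributions on a given finite set. After treating infinite support, we obtain the following strengthening of the theorem of [3].

▶ **Corollary 2.12.** *For a discrete distribution $\mathcal D$ and fair coins, the following are equivalent:*

1. *$\mathcal D$ is rational and has finite support.*
2. *$\mathcal D$ has a time oblivious sampler.*
3. *$\frac12\log\frac1\varepsilon-L(\mathcal D,\varepsilon)\to+\infty$ as $\varepsilon\to0$.*

*In Condition 3, "tends to $+\infty$" cannot be weakened to "is bounded below".*

The proofs treat each level of a sampler's tree as a lattice point near the line through $\mathcal D$. As in the parametric geometry of numbers [19], we follow the successive minima of a norm that varies with $\varepsilon$. Both bounds come from mixing the first and last minima, with weights $1/r$ and $1-1/r$ in opposite orders.

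In Section 3 the source is a known die $p=(p_1,\dots,p_m)$. Theorem 3.1 extends the characterization to this setting. The cost of leaking little then depends on the arithmetic of the source.

▶ **Theorem 3.3.** *Let $\mathcal D$ have finite support and no time oblivious sampler that uses the die $p$. As $\varepsilon\to0$:*

1. *If all $p_j$ are algebraic, then $U_p(\mathcal D,\varepsilon)=O(\log\frac1\varepsilon)$, and $L_p(\mathcal D,\varepsilon)$ is not $o(\log\frac1\varepsilon)$.*
2. *If some $p_j$ is transcendental, then $U_p(\mathcal D,\varepsilon)=o(\log\frac1\varepsilon)$.*
3. *For all $p$ outside a null set that does not depend on $\mathcal D$, we have $U_p(\mathcal D,\varepsilon)=O(\log^{1/m}\frac1\varepsilon)$, and $L_p(\mathcal D,\varepsilon)$ is not $o(\log^{1/m}\frac1\varepsilon)$.*

Thus, for a fixed finitely supported distribution, $t$ expected flips of a typical biased coin give an exact sample with leakage $2^{-\Omega(t^2)}$. For an irrational distribution, a fair coin cannot do better than $2^{-O(t)}$ for all large $t$.

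Throughout, constants may depend on $\mathcal D$ and $p$. As in [3], time is the number of random symbols read. We do not bound the work needed to construct a sampler.

## 2 Almost Time Oblivious Sampling: Definitions and Characterization

### 2.1 Preliminaries, Notation and Definitions

Logarithms are to base 2. Let $\mathcal D=(d_i)$ be a distribution on $\mathbb N$. A *sampler* is a prefix-free set of finite words over the alphabet of the source, of total probability one, with each word labeled by an output. These words are its *output nodes*. The source is a fair coin until Section 3.

Let $T$ be the number of symbols read. We call $t$ an *output level* if $\mathbb P[T=t]>0$. For such $t$, let $\mathcal D_t$ be the law of the output given $T=t$, and put $\Delta_t=\|\mathcal D_t-\mathcal D\|_{TV}$. The sampler is *exact* if its output has law $\mathcal D$. It is a *time oblivious sampler* of $\mathcal D$ if every $\mathcal D_t$ equals $\mathcal D$.

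▶ **Definition 2.1.** *The **statistical leakage** of a sampler with respect to $\mathcal D$ is $\mathbb E[\Delta_T]$. The sampler has **pointwise leakage** at most $\varepsilon$ if $e^{-\varepsilon}d_i\le\mathcal D_t(i)\le e^{\varepsilon}d_i$ for all $i$ and all output levels $t$.*

*$L(\mathcal D,\varepsilon)$ is the infimum of $\mathbb E[T]$ over all samplers with statistical leakage at most $\varepsilon$. $U(\mathcal D,\varepsilon)$ is the infimum over exact samplers with pointwise leakage at most $\varepsilon$.*

Statistical leakage is the total variation distance between (output, $T$) and $(X,T)$, where $X\sim\mathcal D$ is independent of $T$. Pointwise leakage is [3, Definition 2.19] with $\delta=0$. It implies $\Delta_t\le1-e^{-\varepsilon}\le\varepsilon$, so $L\le U$.

▶ **Definition 2.2.** *Let $\mathcal D$ have finite support, and let $d_{i_1},\dots,d_{i_r}$ be a basis of the $\mathbb Q$-span of its probabilities. We call $r$ the **rank** of $\mathcal D$. For $r\ge2$, the **exponent** $\omega$ of $\mathcal D$ is the supremum of all $w$ such that*
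$$\Big|\sum_j a_jd_{i_j}\Big|\le(\max_j|a_j|)^{-w}$$
*has infinitely many solutions $a\in\mathbb Z^r\setminus\{0\}$.*

Dirichlet's theorem gives $r-1\le\omega\le\infty$. The following observation holds for any source.

▶ **Observation 2.3.** *Suppose $E_1,E_2,\dots$ are disjoint sets of words of one length $t$, not all empty, with $\mathbb P[E_i]$ proportional to $d_i$. Then $\mathcal D$ has a time oblivious sampler with finite expected time. In particular, this holds if $\mathcal D_t=\mathcal D$ at some output level of some sampler.*

**Proof.** Read blocks of $t$ symbols until a block lies in some $E_i$, and output $i$. ◀

### 2.2 The Rank Governs the Cost

▶ **Theorem 2.4.** *Let $\mathcal D$ have finite support and rank $r$. There is a constant $C=C(\mathcal D)$ such that, with fair coins:*

1. *$L(\mathcal D,\varepsilon)\ge(1-\frac1r)\log\frac1\varepsilon-C$ along a sequence $\varepsilon\to0$.*
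2. *$U(\mathcal D,\varepsilon)\le(1-\frac1r)\log\frac1\varepsilon+C$ along a sequence $\varepsilon\to0$.*

If $r=1$, Part 1 is trivial and Part 2 follows from Observation 2.3. So let $r\ge2$, put $\alpha=1-1/r$, and take the support to be $\{1,\dots,n\}$.

**The lattice.** Let $V\subseteq\mathbb R^n$ be the smallest subspace defined over $\mathbb Q$ that contains $\mathcal D$. It is cut out by the rational linear relations among the $d_i$, so it has dimension $r$. Let $\Lambda=V\cap\mathbb Z^n$, and write
$$\sigma(v)=\sum_i v_i,\qquad \mathrm{err}(v)=v-\sigma(v)\mathcal D,\qquad |x|=\max_i\frac{|x_i|}{d_i}.$$
For $0<\eta\le1$, define a norm on $V$ by
$$N_\eta(v)=\max\{|\sigma(v)|,\ |\mathrm{err}(v)|/\eta\}.$$
Let $\lambda_1\le\dots\le\lambda_r$ be the successive minima of $\Lambda$ in this norm. They are functions of $\eta$.

Let $\Lambda^*$ be the lattice of linear functionals on $V$ that take integer values on $\Lambda$. For such a functional $u$, put
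$$|u|_*=\max\{|u(x)|:x\in V,\ \sigma(x)=0,\ |x|\le1\},\qquad M_\eta(u)=\max\{|u(\mathcal D)|,\ \eta|u|_*\}.$$
Let $\mu$ be the minimum of $M_\eta$ over $\Lambda^*\setminus\{0\}$. The norm dual to $N_\eta$ is $|u(\mathcal D)|+\eta|u|_*$, which lies between $M_\eta$ and $2M_\eta$.

The unit ball of $N_\eta$ has volume proportional to $\eta^{r-1}$. Minkowski's second theorem and Mahler's transference theorem [5, Chapter VIII] therefore give
$$\sum_{i=1}^r\log\lambda_i=(r-1)\log\tfrac1\eta+O(1),\qquad \lambda_r\mu\le r!.\tag{1}$$
By minimality of $V$, we have $u(\mathcal D)\ne0$ for nonzero $u\in\Lambda^*$. Since $r\ge2$, we also have $\mathrm{err}(v)\ne0$ for nonzero $v\in\Lambda$.

We work at scales where the two terms in a shortest vector's norm are equal.

▶ **Lemma 2.5.**

1. *For arbitrarily small $\eta$ there is $v\in\Lambda$ with $\lambda_1=\sigma(v)=|\mathrm{err}(v)|/\eta$.*
2. *For arbitrarily small $\eta$ there is $u\in\Lambda^*$ with $\mu=|u(\mathcal D)|=\eta|u|_*$.*

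**Proof.** See Appendix A. ◀

The next lemma turns an arbitrary sampler into a random lattice point.

▶ **Lemma 2.6.** *There is a constant $B\ge1$ with the following property. Let $\eta,\gamma\in(0,1]$, and take a sampler with statistical leakage at most $\gamma\eta/B$. Then there is a random $v\in\Lambda$ with $\sigma(v)\ge1$ such that:*

1. *$\mathbb E[T]\ge\mathbb E[\log N_\eta(v)]-O(1)$.*
2. *If $u\in\Lambda^*\setminus\{0\}$ and $|u(\mathcal D)|=\eta|u|_*$, then $N_\eta(v)\ge1/(2|u(\mathcal D)|)$ with probability at least $1-\gamma$.*

**Proof.** Relabel every output outside $\{1,\dots,n\}$ as 1. This does not increase any $\Delta_t$.

Fix a rational complement of $V\cap\ker\sigma$ inside $\ker\sigma$, and let $\pi:\mathbb R^n\to V$ be the projection along it. Then $\pi$ preserves $\sigma$, and $K\pi(\mathbb Z^n)\subseteq\Lambda$ for some integer $K\ge1$. Choose $B\ge1$ with $|\pi(x)|\le B\|x\|_1/2$ for all $x$.

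Let $x_t\in\mathbb Z^n$ count the output nodes of each label at level $t$. Thus $x_t=\sigma(x_t)\mathcal D_t$. Put $v_t=K\pi(x_t)$. Since $\mathrm{err}(v_t)=\sigma(v_t)\pi(\mathcal D_t-\mathcal D)$, at every output level
$$1\le\sigma(v_t)\le K2^t,\qquad|\mathrm{err}(v_t)|\le B\sigma(v_t)\Delta_t.$$

Take $v=v_T$. We have $N_\eta(v)\le K2^T(1+B\Delta_T/\eta)$. Jensen's inequality now gives Part 1, with additive constant $\log(2K)$.

For Part 2, suppose $u(v_t)=0$. Then
$$\sigma(v_t)|u(\mathcal D)|=|u(\mathrm{err}(v_t))|\le|u|_*B\sigma(v_t)\Delta_t,$$
so $\Delta_t\ge\eta/B$. By Markov's inequality, $u(v)=0$ has probability at most $\gamma$. Otherwise $u(v)$ is a nonzero integer, and
$$1\le|u(v)|\le2M_\eta(u)N_\eta(v)=2|u(\mathcal D)|N_\eta(v).$$ ◀

**Proof of Theorem 2.4, Part 1.** Take $\eta$ and $u$ from Part 2 of Lemma 2.5, and apply Lemma 2.6 with $\gamma=1/r$. We always have $N_\eta(v)\ge\lambda_1$. With probability at least $1-1/r$, we also have $N_\eta(v)\ge1/(2\mu)\ge\lambda_r/(2\,r!)$. Hence
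$$L\Big(\mathcal D,\frac{\eta}{rB}\Big)\ge\frac1r\log\lambda_1+\frac{r-1}{r}\log\lambda_r-O(1)\ge\frac1r\sum_i\log\lambda_i-O(1).$$
By (1), the right side is $\alpha\log(1/\eta)-O(1)$. ◀

For the upper bound we use the theorem of Knuth and Yao [10]. Every discrete distribution has an exact sampler with one output node labeled $i$ at level $t$ when the binary digit of weight $2^{-t}$ in the probability of $i$ is 1, and none otherwise. Terminating expansions are used where they exist. The expected time of this sampler is at most the entropy plus 2.

▶ **Lemma 2.7.** *Suppose $\mathcal D=\sum_{j=1}^kw_j\,v_j/\sigma(v_j)$ is a convex combination, where the $v_j$ are nonzero vectors of nonnegative integers. Then $\mathcal D$ has an exact sampler in which every $\mathcal D_t$ is a convex combination of the $v_j/\sigma(v_j)$, and*
$$\mathbb E[T]\le\sum_jw_j\log\sigma(v_j)+\log k+2.$$

**Proof.** For each $j$, form a group of $\sigma(v_j)$ atoms of mass $w_j/\sigma(v_j)$, and give the label $i$ to $(v_j)_i$ of them. Sample an atom with the Knuth–Yao tree and output its label. Atoms in one group have the same binary digits, so each level contains all of a group or none of it. The entropy of the atoms is at most $\sum_jw_j\log\sigma(v_j)+\log k$. ◀

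▶ **Lemma 2.8.** *Let $\kappa\ge0$ and $(2\kappa+1)\eta\le1/2$. Suppose $z\in V$ satisfies $\sigma(z)=1$ and $|z-\mathcal D|\le\kappa\eta$. Then $z$ is a convex combination of at most $2^r$ vectors $v/\sigma(v)$, where each $v\in\Lambda$ has positive coordinates and satisfies*
$$\sigma(v)\le5r\lambda_r,\qquad|v/\sigma(v)-\mathcal D|\le(2\kappa+1)\eta.$$

**Proof.** Take linearly independent $b_1,\dots,b_r\in\Lambda$ with $N_\eta(b_i)\le\lambda_r$. Some $\sigma(b_i)$ is a nonzero integer, so $\lambda_r\ge1$. Put $Q=\lceil2r\lambda_r\rceil\le3r\lambda_r$, and write $Qz=\sum_ic_ib_i$.

Round each $c_i$ at random to its floor or ceiling, with mean $c_i$. This gives a random $v\in\Lambda$ with at most $2^r$ values, such that $\mathbb E[v]=Qz$ and $N_\eta(v-Qz)\le Q/2$. Therefore
$$Q/2\le\sigma(v)\le3Q/2,\qquad|\mathrm{err}(v)|\le Q\eta(\kappa+\tfrac12).$$
These inequalities give both stated bounds, and the second stated bound gives positivity. Finally,
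$$z=\mathbb E\Big[\frac{\sigma(v)}Q\cdot\frac v{\sigma(v)}\Big],\qquad\mathbb E\Big[\frac{\sigma(v)}Q\Big]=1,$$
which is the required convex combination. ◀

If $|y-\mathcal D|\le\rho\le1/2$, then $|\ln(y_i/d_i)|\le2\rho$ for all $i$. So the last two lemmas, with $z=\mathcal D$ and $\kappa=0$, give
$$U(\mathcal D,2\eta)\le\log\lambda_r+O(1)\qquad(\eta\le1/2).\tag{2}$$

**Proof of Theorem 2.4, Part 2.** Take a small $\eta$ and $v$ from Part 1 of Lemma 2.5. Then $y=v/\sigma(v)$ has $|y-\mathcal D|=\eta$, so it is a distribution. Put $z=r\mathcal D-(r-1)y$, so that
$$\mathcal D=\tfrac{r-1}r\,y+\tfrac1r\,z,\qquad|z-\mathcal D|=(r-1)\eta.$$
Decompose $z$ by Lemma 2.8 with $\kappa=r-1$, and apply Lemma 2.7. Since $\sigma(v)=\lambda_1$,
$$U(\mathcal D,(4r-2)\eta)\le\frac{r-1}r\log\lambda_1+\frac1r\log\lambda_r+O(1)\le\frac1r\sum_i\log\lambda_i+O(1).$$
By (1), this is $\alpha\log(1/\eta)+O(1)$. ◀

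### 2.3 Randomness Efficiency at All Scales

We now determine when the rate in Theorem 2.4 holds as a limit. We read $\omega/(\omega+1)$ as 1 when $\omega=\infty$.

▶ **Theorem 2.9.** *Let $\mathcal D$ have finite support, rank $r\ge2$ and exponent $\omega$. With fair coins,*
$$\limsup_{\varepsilon\to0}\frac{L(\mathcal D,\varepsilon)}{\log(1/\varepsilon)}=\limsup_{\varepsilon\to0}\frac{U(\mathcal D,\varepsilon)}{\log(1/\varepsilon)}=\frac{\omega}{\omega+1}.$$
*Each ratio converges if and only if $\omega=r-1$, and its limit is then $1-1/r$.*

**Proof.** The functionals $v\mapsto\sum_ja_jv_{i_j}$ with $a\in\mathbb Z^r$ form a sublattice of finite index in $\Lambda^*$. On it, the norm $\|u\|=M_1(u)$ is comparable to $\max_j|a_j|$. So $\omega$ is also the supremum of all $w$ such that $|u(\mathcal D)|\le\|u\|^{-w}$ for infinitely many $u\in\Lambda^*$.

*Upper bound.* For finite $w>\omega$ there is $c>0$ with $|u(\mathcal D)|\,\|u\|^w\ge c$ on $\Lambda^*\setminus\{0\}$. Since $M_\eta(u)\ge\max\{|u(\mathcal D)|,\eta\|u\|\}$, we get $\mu^{w+1}\ge c\eta^w$. By (1),
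$$\log\lambda_r\le\frac w{w+1}\log\frac1\eta+O(1).\tag{3}$$
If $\omega=\infty$, the bound $\mu=\Omega(\eta)$ gives (3) with coefficient 1. In both cases, (2) bounds the upper limit for $U$ by $\omega/(\omega+1)$.

*Lower bound.* Fix $0<w<\omega$ and $\gamma\in(0,1)$. Take $u\in\Lambda^*$ of large norm with $|u(\mathcal D)|\le\|u\|^{-w}$. Then $\|u\|=|u|_*$. The scale $\eta=|u(\mathcal D)|/|u|_*$ tends to zero as the norm grows, and
$$\log\frac1{|u(\mathcal D)|}\ge\frac w{w+1}\log\frac1\eta.$$
In Lemma 2.6 we always have $N_\eta(v)\ge1$. That lemma therefore gives
$$L(\mathcal D,\gamma\eta/B)\ge(1-\gamma)\frac w{w+1}\log\frac1\eta-O(1).$$
Let $\gamma\to0$ and $w\to\omega$.

*Convergence.* If $\omega>r-1$, both upper limits exceed $\alpha$. Both lower limits are at most $\alpha$ by Theorem 2.4, so neither ratio converges.

If $\omega=r-1$, then (3) gives $\log\lambda_r\le(\alpha+o(1))\log(1/\eta)$. Lemma 2.6 with $\gamma=1$, followed by (1), gives
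$$L(\mathcal D,\eta/B)\ge\log\lambda_1-O(1)\ge(r-1)\Big(\log\frac1\eta-\log\lambda_r\Big)-O(1).\tag{4}$$
Since $(r-1)(1-\alpha)=\alpha$, this is at least $(\alpha-o(1))\log(1/\eta)$. ◀

▶ **Corollary 2.10.** *Let $\mathcal D$ have finite support and rank $r\ge2$. Both $L(\mathcal D,\varepsilon)$ and $U(\mathcal D,\varepsilon)$ equal $(1-\frac1r+o(1))\log\frac1\varepsilon$ in each of the following cases:*

1. *The probabilities are algebraic.*
2. *The probabilities are proportional to $e^{a_1},\dots,e^{a_n}$ with all $a_i$ rational. Here $r$ is the number of distinct $a_i$.*
3. *$\mathcal D$ lies outside a null set in the simplex on $n\ge2$ points. Here $r=n$.*

*For a coin of bias $1/\sqrt2$, both costs equal $\frac12\log\frac1\varepsilon+O(1)$.*

**Proof.** Consider the following property of reals $\xi_1,\dots,\xi_r$. For every $\delta>0$ there is $c>0$ such that
$$\Big|\sum_jx_j\xi_j\Big|\ge c\,(\max_j|x_j|)^{-(r-1)-\delta}\qquad\text{for all }x\in\mathbb Z^r\setminus\{0\}.$$
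It holds for $\mathbb Q$-linearly independent real algebraic numbers by Schmidt [18], and for exponentials of distinct rationals by Baker [2]. It holds for almost all tuples by the Borel–Cantelli lemma. It is invariant under scaling, so $\omega=r-1$ in all three cases.

For bias $1/\sqrt2$, a nonzero integer combination of the two probabilities, multiplied by its conjugate, is a nonzero multiple of $1/2$. Hence $|u(\mathcal D)|\,\|u\|$ is bounded below, and (3) holds with $w=1$. Now apply (2) and (4). ◀

For example, the coin of randomized response with a rational positive privacy parameter falls under Case 2 with $r=2$. It can be sampled exactly with asymptotically half as many expected flips as the rounding method of [3] uses, and this is optimal.

### 2.4 Distributions of Infinite Support

Finite pointwise leakage forces finite support, as noted in [3]. Statistical leakage can still be small.

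▶ **Proposition 2.11.** *Let $\mathcal D$ have infinite support, with nonzero probabilities $d_1\ge d_2\ge\cdots$.*

1. *$L(\mathcal D,\varepsilon)\ge\log\frac1\varepsilon-\log\log\frac1\varepsilon-1$ along a sequence $\varepsilon\to0$.*
2. *Suppose $\log d_{i+1}/\log d_i\to1$ and $\sum_id_i^\beta<\infty$ for all $\beta>0$. Then $L(\mathcal D,\varepsilon)=(1+o(1))\log\frac1\varepsilon$, and exact samplers attain this rate.*

Part 2 covers the geometric, Poisson, discrete Laplace and discrete Gaussian distributions. Its upper bound is the folklore padding method, which is therefore optimal to first order for them.

**Proof.** Fix $i$ with $\ell=\log(1/d_i)\ge2$. If $\mathcal D_t(i)=0$, then $\Delta_t\ge d_i$. Otherwise $2^{-t}\le\mathcal D_t(i)\le d_i+\Delta_t$, so $t\ge\ell-2\Delta_t/d_i$. In both cases $t\ge\ell(1-\Delta_t/d_i)$. Taking expectations,
$$L(\mathcal D,\varepsilon)\ge\log(1/d_i)-1\qquad\text{whenever }\varepsilon\le d_i/\log(1/d_i).\tag{5}$$
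Part 1 follows by taking $\varepsilon=d_i/\log(1/d_i)$. Part 2 is proved in Appendix A. ◀

▶ **Corollary 2.12.** *For a discrete distribution $\mathcal D$ and fair coins, the following are equivalent:*

1. *$\mathcal D$ is rational and has finite support.*
2. *$\mathcal D$ has a time oblivious sampler.*
3. *$\frac12\log\frac1\varepsilon-L(\mathcal D,\varepsilon)\to+\infty$ as $\varepsilon\to0$.*

*In Condition 3, "tends to $+\infty$" cannot be weakened to "is bounded below".*

**Proof.** Observation 2.3 shows that 1 implies 2. It also shows that 2 makes $L$ bounded, which gives 3. Under Condition 3, Proposition 2.11 excludes infinite support and Theorem 2.4 excludes $r\ge2$. The coin of bias $1/\sqrt2$ proves the last sentence. ◀

## 3 Biased Sources and Timing Attacks

The source is now a known die $p=(p_1,\dots,p_m)$, with $m\ge2$ and all $p_j>0$. We write $L_p$ and $U_p$ for the corresponding costs. The *type* of a word is its vector $j$ of letter counts. A word of type $j$ has probability $p^j=\prod_sp_s^{j_s}$.

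### 3.1 Characterization of Time Oblivious Distributions

Let $S(p)$ be the set of numbers obtainable from $p_1,\dots,p_m$ by addition, multiplication and division. For a fair coin these are the positive rationals, so the next theorem contains that of [3].

The block construction and the use of Pólya's theorem below come from Mossel and Peres [13]. Related conditions on conjugates appear in the study of Bernoulli measures [21].

▶ **Theorem 3.1.** *$\mathcal D$ has a time oblivious sampler using $p$ if and only if it has finite support and its nonzero probabilities lie in $S(p)$.*

*If all $p_j$ are algebraic, then $S(p)$ consists of those $d\in\mathbb Q(p)$ such that $\psi(d)>0$ for every field embedding $\psi:\mathbb Q(p)\to\mathbb R$ with $\psi(p_1),\dots,\psi(p_m)>0$.*

**Proof.** The elements of $S(p)$ are the ratios $F(p)/G(p)$, where $F$ and $G$ are nonzero polynomials with nonnegative integer coefficients. An output level has finitely many nodes, and each nonzero $\mathcal D_t(i)$ is such a ratio. This proves necessity.

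Conversely, clear denominators so that $d_i$ is proportional to $G_i(p)$, where $G_i=\sum_jc_{i,j}x^j$ has nonnegative integer coefficients. Multiplying terms by powers of $\sum_sx_s$, make all the $G_i$ homogeneous of one degree. Choose $\ell$ with $2^\ell\ge\sum_ic_{i,j}$ for all $j$, and fix a word $w_j$ of each type $j$ of that degree.

The $2^\ell$ words in $\{12,21\}^\ell w_j$ each have probability $(p_1p_2)^\ell p^j$. Assign $c_{i,j}$ of them to $E_i$, disjointly over $i$. Then $\mathbb P[E_i]=(p_1p_2)^\ell G_i(p)$, and Observation 2.3 applies.

Now let $p$ be algebraic. Elements of $S(p)$ clearly satisfy the condition on embeddings. Suppose $d$ satisfies it, and write $d=g(p)$ with $g\in\mathbb Q[x_1,\dots,x_m]$. Let $h_1,\dots,h_k$ generate the ideal of rational polynomials vanishing at $p$. The quotient by this ideal is the field $\mathbb Q(p)$.

A common zero $x$ of the $h_i$ in the closed simplex therefore equals $\psi(p)$ for a real embedding $\psi$. Its coordinates are nonzero because $\psi$ is injective, so $g(x)=\psi(d)>0$. By compactness, $g+M\sum_ih_i^2$ is positive on the closed simplex for a large integer $M$. Its value at $p$ is still $d$.

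Homogenize this polynomial using $\sum_sx_s$. Pólya's theorem [9, §2.24] states that a form positive on the closed simplex has nonnegative coefficients after multiplication by a large power of $\sum_sx_s$. So $d$ is the value at $p$ of a nonzero polynomial with nonnegative rational coefficients, and $d\in S(p)$. ◀

▶ **Example 3.2.** A coin of bias $1/\sqrt2$ can time obliviously simulate a coin of bias $(2+\sqrt2)/4$. The reverse is impossible, although the two biases generate the same field. The embedding $\sqrt2\mapsto-\sqrt2$ keeps $(2+\sqrt2)/4$ in $(0,1)$ and makes $1/\sqrt2$ negative.

### 3.2 Randomness Efficiency

▶ **Theorem 3.3.** *Let $\mathcal D$ have finite support and no time oblivious sampler that uses the die $p$. As $\varepsilon\to0$:*

1. *If all $p_j$ are algebraic, then $U_p(\mathcal D,\varepsilon)=O(\log\frac1\varepsilon)$, and $L_p(\mathcal D,\varepsilon)$ is not $o(\log\frac1\varepsilon)$.*
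2. *If some $p_j$ is transcendental, then $U_p(\mathcal D,\varepsilon)=o(\log\frac1\varepsilon)$.*
3. *For all $p$ outside a null set that does not depend on $\mathcal D$, we have $U_p(\mathcal D,\varepsilon)=O(\log^{1/m}\frac1\varepsilon)$, and $L_p(\mathcal D,\varepsilon)$ is not $o(\log^{1/m}\frac1\varepsilon)$.*

Put $\theta=(p_1/p_m,\dots,p_{m-1}/p_m)$. Then $\mathbb Q(\theta)=\mathbb Q(p)$, and the correspondence between $p$ and $\theta$ preserves null sets.

The *size* of a nonzero $P\in\mathbb Z[x_1,\dots,x_{m-1}]$ is $s(P)=\deg P+\log\|P\|_1$, where $\|P\|_1$ sums the absolute values of the coefficients. We set $s(0)=0$. Size is subadditive under products, and a sum of $k$ polynomials of size at most $s$ has size at most $2s+\log k$.

We say that $\theta$ has *transcendence type* $\tau$ if there is $C$ such that $|P(\theta)|\ge2^{-Cs(P)^\tau}$ whenever $P(\theta)\ne0$.

▶ **Fact 3.4.** *A point with algebraic coordinates has transcendence type 1 (Liouville's inequality, see [20, Chapter 3]). Almost every point of $\mathbb R^{m-1}$ has algebraically independent coordinates and transcendence type $m$ (Nesterenko [14] for $m=2$, Mikhailov [12] in general).*

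We begin with the lower bounds.

▶ **Lemma 3.5.** *If $\theta$ has transcendence type $\tau\ge1$ and $L_p(\mathcal D,\varepsilon)=o(\log^{1/\tau}\frac1\varepsilon)$, then $\mathcal D$ has a time oblivious sampler using $p$.*

**Proof.** For each integer $k$, take a sampler with statistical leakage at most $2^{-k}$ and expected time $o(k^{1/\tau})$. Apply Markov's inequality to both $T$ and $\Delta_T$. This gives an output level $t_k=o(k^{1/\tau})$ whose conditional law $Y_k$ is within $3\cdot2^{-k}$ of $\mathcal D$ in total variation.

Divide the probabilities of the nodes at that level by $p_m^{t_k}$. We obtain $Y_k(i)=A_{k,i}(\theta)/A_k(\theta)$, where $A_{k,i}$ and $A_k$ are integer polynomials of size $O(t_k)$, and $0<A_k(\theta)\le p_m^{-t_k}$.

The numerator of $Y_k(i)-Y_{k+1}(i)$ is thus a polynomial in $\theta$ of size $o(k^{1/\tau})$. So this difference is either zero or at least $2^{-o(k)}$ in absolute value, uniformly in $i$. It is also at most $6\cdot2^{-k}$ in absolute value.

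Hence $Y_k=Y_{k+1}$ for all large $k$. Since $Y_k\to\mathcal D$, we get $Y_k=\mathcal D$ for large $k$. Apply Observation 2.3. ◀

For the upper bounds we need small polynomials whose values at $\theta$ are dense. Let $\varphi(k)\le\infty$ be the least $s$ such that every $y\in[0,1]$ is within $2^{-k}$ of $P(\theta)$ for some $P$ of size at most $s$.

▶ **Lemma 3.6.** *If some coordinate of $\theta$ is transcendental, then $\varphi(k)=o(k)$. If the coordinates are algebraically independent and $\theta$ has transcendence type $m$, then $\varphi(k)=O(k^{1/m})$.*

**Proof.** Suppose $\tau-1\ge1$ coordinates are algebraically independent. Consider polynomials in these variables, of degree less than $h$ in each, with coefficients in $\{0,\dots,2^h-1\}$. There are $2^{h^\tau}$ of them, and their values at $\theta$ are distinct and lie in $[0,2^{O(h)}]$. By the pigeonhole principle, for every integer $h\ge h_0$ some difference $P_h$ of two of them satisfies
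$$s(P_h)\le2\tau h,\qquad0<P_h(\theta)\le2^{-h^\tau/2}.\tag{6}$$

For the first claim, take $\tau=2$, fix $h$, and put $\delta=P_h(\theta)$. Expand $y$ greedily in $1,\delta,\dots,\delta^J$, where $J=\lceil2k/h^2\rceil$. The digits $c_j$ are integers in $[0,1/\delta]$, and the remainder is less than $\delta^J\le2^{-k}$. The polynomial $\sum_jc_jP_h^j$ has size at most $16k/h+o(k)$. Since $h$ is arbitrarily large, $\varphi(k)=o(k)$.

For the second claim, take $\tau=m$. There is $C\ge1$ with $P_h(\theta)\ge2^{-Ch^m}$ for all $h\ge h_0$. Put $K=Ch_0^m$. We construct, for each integer $k\ge0$, a polynomial $F_k$ with
$$s(F_k)=O(k^{1/m}),\qquad2^{-k}\le F_k(\theta)\le2^{K-k}.\tag{7}$$

Start with $F=1$ and $x=k$. While $x\ge K$, set $h=\lfloor(x/C)^{1/m}\rfloor$, multiply $F$ by $P_h$, and replace $x$ by $x+\log P_h(\theta)$. This maintains $F(\theta)=2^{x-k}$.

The new value of $x$ is nonnegative because $Ch^m\le x$. By (6) and $h\ge\frac12(x/C)^{1/m}$, it is at most $1-2^{-m-1}/C$ times the old value. So the loop ends with $0\le x<K$. The sizes of the factors are bounded by a geometric series with sum $O(k^{1/m})$. This proves (7).

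Finally, expand $y$ greedily in $F_0(\theta),\dots,F_{\lceil k+K\rceil}(\theta)$. By (7), each digit is at most $2^{K+1}$ and the remainder is less than $2^{-k}$. The resulting polynomial has size $O(k^{1/m})$. ◀

The next lemma turns these polynomials into events. Its proof uses the fact that a typical type contains exponentially many words, which leaves room for coefficients of either sign.

▶ **Lemma 3.7.** *Fix $p$, $n$ and $a>0$. There is $C\ge1$ with the following property. Let $k\ge1$ and $t\ge C(1+\min\{k,\varphi(k)\})$, and let $z_1,\dots,z_n\ge a$ have sum $1/2$. Then there are disjoint sets $E_1,\dots,E_n$ of words of length $t$ with $|\mathbb P[E_i]-z_i|\le2^{-k}$ for all $i$.*

**Proof.** See Appendix A. ◀

**Proof of Theorem 3.3.** The lower bounds follow from Fact 3.4 and Lemma 3.5.

For the upper bounds, let the support be $\{1,\dots,n\}$ and let $\varepsilon\le1$. Choose an integer $k=\log(1/\varepsilon)+O(1)$ with $6(n+1)2^{-k}\le\varepsilon d_{\min}/2$. Take $C$ from Lemma 3.7 with $a=d_{\min}/4$. Set $Z_0=\mathcal D$. In round $h=0,1,\dots$, the sampler does the following.

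1. It rolls the die $t_h=\lceil C(1+\min\{k+h,\varphi(k+h)\})\rceil$ times.
2. It takes sets $E_i$ from Lemma 3.7 for the targets $Z_h(i)/2$ and accuracy $2^{-k-h}$. If the word lies in $E_i$, it outputs $i$.
3. Otherwise it continues with $Z_{h+1}=(Z_h-y_h)/(1-\sigma(y_h))$, where $y_h(i)=\mathbb P[E_i]$.

Write $y_h=Z_h/2+\xi$. Then $\sigma(y_h)\in[1/3,2/3]$, and
$$\|y_h-\sigma(y_h)Z_h\|_\infty=\|\xi-\sigma(\xi)Z_h\|_\infty\le(n+1)2^{-k-h}.$$
Hence both $Z_{h+1}$ and $y_h/\sigma(y_h)$ are within $3(n+1)2^{-k-h}$ of $Z_h$ in each coordinate. Summing over rounds, both are within $\varepsilon d_{\min}/2$ of $\mathcal D$. By induction all targets are at least $a$, so the sampler is well defined.

The running time determines the last round $h$, and given that round the output has law $y_h/\sigma(y_h)$. So the pointwise leakage is at most $\varepsilon$.

Round $h$ is reached with probability at most $(2/3)^h$. Iterating the identity $Z_h=y_h+(1-\sigma(y_h))Z_{h+1}$ therefore shows that the output law is exactly $Z_0=\mathcal D$.

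Finally, $\mathbb E[T]\le\sum_h(2/3)^ht_h$. This is always $O(k)$. By Lemma 3.6 and Fact 3.4, it is $o(k)$ in Case 2 and $O(k^{1/m})$ in Case 3. ◀

## 4 Future Work and Open Problems

For fair coins, the rank of the distribution gives the leading constant of the cost whenever a limit exists. For other dice we have found only orders of growth, and our lower bounds hold along a sequence of scales.

▶ **Question 1.** *For a fixed algebraic die, what replaces the coefficient $1-1/r$?*

The speedup for transcendental dice rests on polynomials found by the pigeonhole principle.

▶ **Question 2.** *Is there an explicit coin for which the samplers with $O(\sqrt{\log(1/\varepsilon)})$ flips exist and can be constructed in time polynomial in $\log(1/\varepsilon)$?*

## A Missing Proofs

### A.1 Missing Proofs in Section 2

**Proof of Lemma 2.5.** Put $\eta=2^{-s}$ with $s\ge0$. Both $\log\lambda_1$ and $s+\log\mu$ have the form
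$$f(s)=\min_x\max\{\log a(x),\ \log b(x)+s\},$$
where $x$ ranges over the nonzero points of a lattice, $\max\{a,b\}$ is a norm, and $b(x)>0$. In the first case $(a,b)=(|\sigma(v)|,|\mathrm{err}(v)|)$. In the second case $(a,b)=(|u|_*,|u(\mathcal D)|)$.

By (1), we have $\lambda_1=O(\eta^{-\alpha})$ and $\lambda_r=\Omega(\eta^{-\alpha})$, and hence $\mu=O(\eta^\alpha)$. So in both cases $f(s)\le\beta s+O(1)$ for some $\beta<1$.

For any $K$, all but finitely many $x$ have a term exceeding $K$ for every $s\ge0$. Each remaining term tends to infinity with $s$. Thus $f$ tends to infinity, and on each bounded interval it is a minimum of finitely many terms. It is therefore continuous and piecewise linear with slopes 0 and 1, and both slopes occur arbitrarily far out.

Take a large $s_0$ at which the slope changes from 0 to 1, and let $x$ attain the minimum there. If $\log a(x)<f(s_0)$, the term of $x$ has slope 1 near $s_0$ and falls below $f$ just to the left. If $\log b(x)+s_0<f(s_0)$, the term has slope 0 near $s_0$ and falls below $f$ just to the right. Both are impossible, so $a(x)=2^{s_0}b(x)$. In Part 1, replace $v$ by $-v$ if necessary. ◀

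**Proof of Proposition 2.11, Part 2.** For the lower bound, let $i$ be the last index with $d_i\ge\varepsilon\log(1/\varepsilon)$. For small $\varepsilon$, inequality (5) applies to this index. Moreover,
$$\log(1/d_i)=(1-o(1))\log(1/d_{i+1})\ge(1-o(1))\log(1/\varepsilon).$$

For the upper bound, fix $\beta\in(0,1)$. The Knuth–Yao sampler reads more than $s$ bits with probability
$$R_s=\sum_i\big(d_i-2^{-s}\lfloor2^sd_i\rfloor\big)\le\sum_i\min\{d_i,2^{-s}\}\le2^{-(1-\beta)s}\sum_id_i^\beta.$$
Pad it so that it always reads at least $t$ bits. It remains exact and stops at level $t$ with probability $1-R_t$. Hence $\Delta_t\le R_t$, and its statistical leakage is at most $2R_t$. Its expected time is $t+\sum_{s\ge t}R_s=t+O_\beta(1)$. Choose $t=\log(1/\varepsilon)/(1-\beta)+O_\beta(1)$, and let $\beta\to0$. ◀

### A.2 Missing Proofs in Section 3

**Proof of Lemma 3.7.** Let $W_j$ be the number of words of length $t$ and type $j$. It suffices to find integers $c_{i,j}\ge0$ such that
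$$\sum_ic_{i,j}\le W_j\quad\text{for all }j,\qquad\Big|\sum_jc_{i,j}p^j-z_i\Big|\le2^{-k}\quad\text{for all }i.$$

Start with $c_{i,j}=\lfloor z_iW_j\rfloor$. There are at most $(t+1)^m$ types, so the deficits $\delta_i=z_i-\sum_jc_{i,j}p^j$ lie in $[0,(t+1)^mp_{\max}^t]$. For large $C$, this settles the case $t\ge C(1+k)$.

Now suppose $t\ge C(1+\varphi(k))$. Put $\beta=p_{\min}/4$ and take $C\ge2/\beta$. For large $t$, with probability at least $1/2$ every face appears at least $2\beta t$ times. So some type $j^*$ has all entries at least $2\beta t$ and satisfies $W_{j^*}p^{j^*}\ge\frac12(t+1)^{-m}$.

Write $\delta_i/p^{j^*}=b_i+y_i$, with $b_i$ a nonnegative integer and $y_i\in[0,1)$. Then
$$b_i\le2(t+1)^{2m}p_{\max}^t\,W_{j^*}.$$
Choose a polynomial $R_i$ of size at most $\varphi(k)\le\beta t/2$ with $|R_i(\theta)-y_i|\le2^{-k}$.

Add $b_i$ to $c_{i,j^*}$. For each monomial $x^\ell$ of $R_i$, add its coefficient to $c_{i,j}$, where
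$$j=j^*+\Big(\ell_1,\dots,\ell_{m-1},-\sum_s\ell_s\Big).$$
Since $p^j=p^{j^*}\theta^\ell$, the error for label $i$ is now $p^{j^*}|R_i(\theta)-y_i|\le2^{-k}$.

It remains to check the constraints on the $c_{i,j}$. Unmodified types satisfy them. Every modified type has all entries at least $\beta t$, so $W_j\ge\binom{j_1+j_2}{j_1}\ge2^{\beta t}$. The coefficients of $R_i$ have absolute value at most $2^{\beta t/2}$.

Together with the bound on $b_i$, this gives $c_{i,j}=(z_i+o(1))W_j$ for every modified type, uniformly as $t\to\infty$. Since $z_i\ge a$, $\sum_iz_i=1/2$ and $t\ge C$, both constraints hold once $C$ is large enough. ◀
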